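# The Limits of Greedy Placement in Multi-Agent Coverage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms MacOpt and SafeMaC of Prajapat et al. learn an unknown density and cover a $1-1/e$ fraction of the optimum. This factor is the greedy guarantee for arbitrary submodular functions, whereas sensing regions are typically congruent balls. We ask how much larger the factor can be made. For Euclidean balls in dimension $d$, we show that greedy placement exceeds $1-1/e$ by $2^{-d}$, up to factors polynomial in $d$. The guarantee rests on an inequality from multiple description coding, and the matching example is a random configuration on a flat torus. On the square grid, for every sensing radius, we give an instance on which greedy placement attains only $175/256\approx0.684$. This value is exact against non-overlapping placements. We also prove that the factor is at least $0.645$ on every planar transition graph, under arbitrary safety constraints. All guarantees hold for the unmodified algorithms, and any larger factor than the examples allow gives MacOpt linear regret.

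## 1 Introduction

In coverage control, $N$ agents choose locations so that their sensing regions capture as much of a density as possible. Prajapat et al. [1] study this task when the density and a safety constraint must be learned. Their guarantees have two parts: a statistical error that vanishes with more measurements, and a factor $1-1/e$ that does not. After enough measurements, only the factor matters.

The usual justification for this factor is that it is tight for the greedy algorithm and NP-hard to beat [2, 3]. However, the instances behind these facts are not coverage control instances. In coverage control, (*i*) all sensing regions are balls of one radius, (*ii*) an agent may stand at any feasible location, and (*iii*) the transition graph is often planar. To our knowledge, no worst-case analysis of the plain greedy algorithm has exploited these features.

We make three contributions. **Firstly**, we show that the largest factor for which MacOpt has sublinear regret equals the worst-case greedy ratio of the sensing geometry. **Secondly**, we prove our main result: for Euclidean balls, this ratio is $1-1/e+2^{-d+O(\log d)}$, where the error term is two-sided. Geometry therefore helps in every dimension, and the benefit asymptotically halves with each added dimension. A volume argument only gives the rate $3^{-d}$. **Finally**, we bound the ratio in the plane. On the grid it lies between $0.653$ and $0.684$, and it stays above $0.645$ for every safe set.

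## 2 Problem Statement

**Coverage.** We use the model of [1]. A finite domain $V$ carries a density $\rho\ge0$, and we write $\rho(A)=\sum_{v\in A}\rho(v)$. An agent at $x$ senses $D_x\subseteq V$. Agents are placed in, and rewarded on, a feasible set $S\subseteq V$:
$$F(X;\rho,S)=\frac1{|V|}\,\rho\Big(S\cap\bigcup_{x\in X}D_x\Big),\qquad X\subseteq S,\quad |X|\le N .$$
MacOpt uses $S=V$, while SafeMaC uses the estimated safe set of a batch of agents. We denote a maximizer by $X_\star$. A *region* is a set $D_x\cap S$ with $x\in S$.

**Greedy ratio.** A *greedy run* is a sequence of regions $G_1,\dots,G_N$, each of which maximizes the newly covered weight. The *greedy ratio* of a class of geometries is the infimum of greedy coverage divided by optimal coverage. The infimum is over the class, $N$, $\rho$ and all greedy runs.

**Geometries.** We consider three classes.

- *Euclidean.* Here $V=\{1,\dots,M\}^d$, and $D_x$ is the Euclidean ball of radius $r\ge d^{3/2}$, so that the mesh resolves the balls. The ratio over all $M,r$ is $\alpha_d$ for $S=V$ and $\alpha_d^{\rm safe}$ for arbitrary $S$.
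- *Grid.* Here $V$ is a rectangular grid with four-neighbour moves and $S=V$. As in the experiments of [1], $D_x$ is the set reachable in $r$ steps. The ratio is $\alpha_{\rm grid}(r)$.
- *Planar.* Here $D_x$ is the $r$-step ball in any undirected planar graph, and $r,S$ are arbitrary. The ratio is $\alpha_{\rm planar}$.

## 3 Background

**Learning the density.** In round $t$, MacOpt holds confidence bounds $l_t,u_t$, and its placement $X_t$ is a greedy run for $u_t$. Under the RKHS assumptions of [1], with probability at least $1-\delta$ we have $l_t\le\rho\le u_t$ for all $t$, and [1, Appendix D]
$$\sum_{t\le T}F(X_t;u_t-l_t,V)\le \mathcal R_T:=\sqrt{\frac{8C_DNT\beta_T\gamma_{NT}}{\log(1+N\sigma_\rho^{-2})}}. \tag{1}$$
Here $C_D=\max_x|D_x|/|V|$, $\sigma_\rho$ is the noise level, $\gamma$ is the information capacity, and $\beta_T=O(\gamma_{NT})$. On a fixed finite domain $\gamma_{NT}=O(\log T)$, so $\mathcal R_T=o(T)$. We call $\sum_{t\le T}[\alpha F(X_\star;\rho,V)-F(X_t;\rho,V)]$ the *$\alpha$-regret*.

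**Tools.** We use two classical theorems.

- *Minkowski–Hlawka* [7]. Let $n\ge2$, and let $\varphi$ be a compactly supported Riemann integrable function on $\mathbb R^n$. For all $A,\xi>0$, some lattice $\Gamma$ of covolume $A$ satisfies $\sum_{\gamma\in\Gamma\setminus\{0\}}\varphi(\gamma)<A^{-1}\int\varphi+\xi$.
- *Vapnik–Chervonenkis* [8, Theorem 12.5]. Draw $k$ i.i.d. vectors in $\mathbb R^n$. Except with probability $8(k+1)^ne^{-k/3200}$, every open halfspace through the origin has empirical frequency within $0.1$ of its probability.

## 4 Hard Instances

In the textbook example for $1-1/e$, each greedy set takes a small share from each of many optimal sets. If it takes equal shares from $L$ of them, the ratio is $1-(1-1/L)^L$. The difficulty with balls is that every translate is available, and none may be heavier than the intended greedy choice.

### 4.1 The grid

We use the coordinates $(x_1+x_2,\,x_1-x_2)$. Locations become integer pairs of equal parity, and regions become axis-parallel squares of side $2r$.

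Put a *site* of weight $81$ at $(2r+2)(a,b)$ for $0\le a,b\le M$. For $0\le a,b<M$, the *cell* $(a,b)$ is the region centred at $(2r+2)(a,b)+(r+1,r+1)$. Put a *satellite* at each of its four corners. These satellites all weigh $64$, $48$, $36$ or $27$, according to the four values of $(a,b)\bmod 2$. Each interior site thus has one satellite of each weight at the offsets $(\pm1,\pm1)$.

A region that contains a site contains no other site, and no satellite of another site. Any region contains at most four satellites, because three distinct satellite coordinates span at least $2r+2$. Moreover,
$$81+27=4\cdot27,\quad 108+36=4\cdot36,\quad144+48=4\cdot48,\quad192+64=4\cdot64 .$$
Hence, while cells remain, a heaviest remaining cell is a greedy choice.

With $N=(M+1)^2$ agents, one greedy run takes all cells and then $2M+1$ sites. It covers weight $175M^2+O(M)$. The regions centred at the sites are pairwise disjoint and cover weight $256M^2+O(M)$.

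### 4.2 High dimension

Two unit balls meet when their centres are within distance $2$. We therefore choose a flat torus in which almost all pairs of points are within distance $2$, but a unit ball fills only an $O(2^{-d})$ fraction of the volume. We draw roughly $2^d$ random greedy centres and optimal centres, and put weight at the midpoint of each pair. One extra coordinate lifts every midpoint onto both unit spheres. Moving a ball even slightly then loses a constant fraction of its weight, while it gains very little from other pairs. Appendix D gives the details.

## 5 Analysis

**From greedy runs to learning.** The learning algorithms inherit the greedy ratio in both directions (proof in Appendix B).

**Proposition 1.** *Let a class of geometries have greedy ratio $\alpha$. Below, $l\le\rho\le u$, and $X$ is a greedy run for $u$.*

*(a) On every instance, $F(X;\rho,S)\ge\alpha F(X_\star;\rho,S)-F(X;u-l,S)$.*

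*(b) For every $\alpha'\in(\alpha,1]$, there are an instance and $c>0$ such that $F(X;u-l,S)<c$ implies $F(X;\rho,S)\le(\alpha'-c)F(X_\star;\rho,S)$.*

**Corollary 1.** *Let $\alpha$ be the greedy ratio for $S=V$, and run MacOpt for $T$ rounds with a strictly positive definite kernel. With probability at least $1-\delta$, its $\alpha$-regret is at most $\mathcal R_T$. For every $\alpha'\in(\alpha,1]$, there is an instance on which its $\alpha'$-regret is $\Omega(T)$ with the same probability.*

For SafeMaC, part (a) applies to each batch. It replaces the step of [1, Appendix C] through which $1-1/e$ enters [1, Theorem 2]. Part (b) limits the recommendation of SafeMaC when the constraint is inactive and the stopping threshold is small.

**Euclidean balls.** Our main result determines the exponential rate of the gain (proof in Appendices C and D).

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$,*
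$$\frac{c}{d}\,2^{-d}\;\le\;\alpha_d-\Big(1-\frac1e\Big)\;\le\;C\,d^2\,2^{-d}.$$
*Moreover, $\alpha_d^{\rm safe}\ge1-1/e+c\,d^{-2}\,3^{-d}$.*

The guarantee has two ingredients. First, a greedy run can be close to $1-1/e$ only if its overlaps with the optimal regions are all small in a mean-square sense. Second, for a random point of the density, its greedy ball and its optimal ball are two descriptions of that point. No ball is much heavier than they are, so both descriptions are nearly as short as possible. Ozarow's argument [6] shows that such descriptions must be dependent: one leaves only about $d$ bits of uncertainty about the other. On average, a greedy ball can thus spread over only about $2^d$ optimal balls.

**The plane.** In two dimensions we obtain explicit constants (proof in Appendix E).

**Theorem 2.** *For every integer $r\ge1$, the following hold.*

*(a) $0.653<1-(8/9)^9\le\alpha_{\rm grid}(r)\le175/256$.*

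*(b) On the grid, the greedy ratio against placements with pairwise disjoint sensing regions is exactly $175/256$, whether $S=V$ or $S$ is arbitrary.*

*(c) $0.645\le\alpha_{\rm planar}\le175/256$.*

Part (c) cannot rely on all translates being available, since they may be unsafe. It uses planarity to bound the number of greedy–optimal overlaps instead.

## 6 Related work

**Coverage control.** Prajapat et al. [1] work with the factor $1-1/e$. Curvature gives better bounds for favourable instances [13, 14]. Ours hold uniformly in the density and the number of agents. The argument for Proposition 1(a) is standard in combinatorial bandits with approximation oracles [16].

**Greedy maximum coverage.** The general ratio is classical [2, 12]. The closest work is by Badanidiyuru, Kleinberg and Lee [4]. They prove the ratio $1-(1-1/k)^k$ when the optimal points in each chosen set lie in $k$ optimal sets, and deduce $3/4$ for halfplanes. They also show that the ratio is $1-1/e$ for halfspaces in $\mathbb R^4$. Our Lemma 2 is a variant of their theorem that bounds weights instead of counts. The guarantee in Theorem 2(b) also follows from their argument. Balkanski et al. [15] study random instances.

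**Other algorithms.** Planar geometric instances admit approximation schemes based on local search or shifting [10, 11]. Our examples therefore limit greedy placement, and not every efficient method. Bhore, Chan and Manurangsi [5] obtain $1-1/e+\Omega(1)$, with an unspecified constant, for set systems of linear shallow cell complexity. They take the best of LP rounding, greedy, and a greedy run seeded with an independent set. Theorem 2(c) shows that, for balls in planar graphs, greedy alone suffices and gives an explicit constant.

**Techniques.** The auxiliary noisy copy in Lemma 4 is Ozarow's idea [6]. Lemma 7 combines a planar exchange graph, as in [10], with Clarkson–Shor sampling [9].

## 7 Conclusion

For ball-shaped sensing regions, the factor $1-1/e$ in the guarantees of MacOpt and SafeMaC can be improved, but only slightly. The gain is $2^{-d}$ up to polynomial factors for Euclidean balls, and at most $0.052$ on the grid.

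Two gaps remain. We do not know the exact planar constants against overlapping placements. With arbitrary safe sets, we only place the exponential rate between $3^{-d}$ and $2^{-d}$. Our examples also use many agents and concentrated densities, so small teams or very smooth densities may allow better factors.

## References

[1] M. Prajapat, M. Turchetta, M. N. Zeilinger, A. Krause. Near-optimal multi-agent learning for safe coverage control. NeurIPS, 2022.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

[3] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[4] A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. SoCG, 2012.

[5] S. Bhore, T. M. Chan, P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

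[6] L. Ozarow. On a source-coding problem with two channels and three receivers. Bell System Technical J., 1980.

[7] C. L. Siegel. A mean value theorem in geometry of numbers. Ann. of Math., 1945.

[8] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[9] K. Clarkson, P. Shor. Applications of random sampling in computational geometry II. Discrete Comput. Geom., 1989.

[10] S. Chaplick, M. De, A. Ravsky, J. Spoerhase. Approximation schemes for geometric coverage problems. ESA, 2018.

[11] K. Jin, J. Li, H. Wang, B. Zhang, N. Zhang. Linear time approximation schemes for geometric maximum coverage. arXiv:1702.01836, 2017.

[12] D. Hochbaum, A. Pathria. Analysis of the greedy approach in problems of maximum k-coverage. Naval Research Logistics, 1998.

[13] X. Sun, C. Cassandras, X. Meng. A submodularity-based approach for multi-agent optimal coverage problems. arXiv:1708.04201, 2017.

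[14] S. Welikala, C. Cassandras. Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms. arXiv:2403.14028, 2024.

[15] E. Balkanski, J. Chatzitheodorou, F. Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.

[16] W. Chen, Y. Wang, Y. Yuan. Combinatorial multi-armed bandit: general framework and applications. ICML, 2013.

# Appendix

## A Definitions and potential bounds

Fix a greedy run. Let $R_i=G_i\setminus\bigcup_{i'<i}G_{i'}$, $g_i=\rho(R_i)$ and $\mathrm{ALG}=\sum_i g_i$. The gains $g_i$ are nonincreasing. If $g_N=0$, the run is optimal, so we assume $g_N>0$ and rescale to $g_N=1$. Every region has uncovered weight at most $g_i$ before step $i$, and at most $1$ at the end.

Fix benchmark regions $O_1,\dots,O_N$. Let $P_j=O_j\setminus\bigcup_{j'<j}O_{j'}$ and $\mathrm{OPT}=\sum_j\rho(P_j)$. Write $w_{ij}=\rho(R_i\cap P_j)$, and let $b_{ij}$ be the uncovered weight of $P_j$ before step $i$.

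**Lemma 1.** *Let $\phi\ge0$ be nondecreasing on $[0,\infty)$. If $P$ is contained in a region, and $\Phi(b)=\int_1^{\max(b,1)}\phi$, then*
$$\Phi(\rho(P))\le\sum_i\int_{g_i-\rho(P\cap R_i)}^{g_i}\phi .$$

*Proof.* Step $i$ lowers the uncovered weight of $P$ by $\rho(P\cap R_i)$, starting from a value at most $g_i$. The $i$th integral therefore bounds the resulting decrease of $\Phi$. The final value of $\Phi$ is zero. ∎

**Lemma 2.** *Let $k\ge2$ be an integer. If $\sum_{j:\,w_{ij}>0}b_{ij}\le kg_i$ for every $i$, then $\mathrm{ALG}\ge(1-(1-1/k)^k)\,\mathrm{OPT}$.*

*Proof.* Let $\theta=1-1/k$ and $\Phi(b)=\frac1k\sum_{s\ge0}(\theta^sb-1)_+$. This function is convex and vanishes on $[0,1]$.

Fix $i$, and let $\chi(x)=\Phi(g_i)-\Phi((1-x)g_i)$ on $[0,1]$. Then $\chi$ is concave and nondecreasing, with $\chi(0)=0$ and $\chi(1/k)=(g_i-1)/k$. Since $\Phi'$ is nondecreasing and $b_{ij}\le g_i$,
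$$\Phi(b_{ij})-\Phi(b_{ij}-w_{ij})\le\frac{b_{ij}}{g_i}\,\chi\Big(\frac{w_{ij}}{b_{ij}}\Big).$$
Sum over $j$ with $w_{ij}>0$. Jensen's inequality with the weights $b_{ij}/(kg_i)$ bounds the sum by $k\chi(1/k)=g_i-1$. Summing over $i$ gives $\sum_j\Phi(\rho(P_j))\le\mathrm{ALG}-N$. Finally, the first $k$ terms of $\Phi$ give $\Phi(b)\ge(1-\theta^k)b-1$. ∎

We say that a geometry has *overlap constant* $\kappa\ge1$ if the following holds. Let $\mu$ be a measure on $S$ of mass $W$ that gives every region mass at most $\ell$. Let $(A_i)$ and $(A'_j)$ be two partitions of its support into at most $N$ parts, each contained in a region. Then
$$\sum_{i,j}\mu(A_i\cap A'_j)^2\ge\frac{W^3}{\kappa\ell N^2}. \tag{2}$$

**Lemma 3.** *An overlap constant $\kappa$ implies $\mathrm{ALG}\ge(1-1/e+10^{-7}/\kappa)\,\mathrm{OPT}$.*

*Proof.* Take $\phi(y)=(1-1/y)_+$. Then $\Phi(b)\ge(1-1/e)b-1$, because $\ln b\le b/e$. For $g\ge1$ and $0\le z\le g$, checking the cases $g-z\le1$ and $g-z>1$ gives $\phi(g)-\phi(g-z)\ge(1-1/g)z/g^2$. Lemma 1 and $\sum_jw_{ij}\le g_i$ now yield
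$$\mathrm{ALG}\ge\Big(1-\frac1e\Big)\mathrm{OPT}+\sum_{i,j}\Big(1-\frac1{g_i}\Big)\frac{w_{ij}^2}{2g_i^2}. \tag{3}$$

We may assume $\mathrm{ALG}\le0.64\,\mathrm{OPT}$. Since $N\le\mathrm{ALG}$ and $\mathrm{OPT}\le\mathrm{ALG}+N$, we get $N\le0.64\,\mathrm{OPT}$ and $\mathrm{ALG}\le16N/9$. So fewer than $N/5$ steps have $g_i>9$. Let $H$ be their total gain.

Each later step closes at least a $1/N$ fraction of the remaining gap to $\mathrm{OPT}$. Hence $0.36\,\mathrm{OPT}\le e^{-0.8}(\mathrm{OPT}-H)$, which gives $H\le0.2\,\mathrm{OPT}$. When the gain first falls below $1.1$, the uncovered benchmark weight is at most $1.1N\le0.704\,\mathrm{OPT}$.

Let $\mu$ be $\rho$ restricted to the benchmark points covered in steps with $1.1\le g_i\le9$. Its mass is $W\ge0.096\,\mathrm{OPT}\ge0.15N$, and every region has $\mu$-mass at most $9$. By (2), these steps have $\sum_{i,j} w_{ij}^2\ge2.4\cdot10^{-4}\,\mathrm{OPT}/\kappa$. Their coefficients in (3) are at least $1/1782$. ∎

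## B Proof of Proposition 1 and Corollary 1

(a) We have $F(X;u,S)\ge\alpha F(X_\star;u,S)\ge\alpha F(X_\star;\rho,S)$. Also, $F(X;\rho,S)\ge F(X;u,S)-F(X;u-l,S)$.

(b) Take an instance and a greedy run with ratio below $\alpha'$. Multiply $\rho$ on $R_i$ by $1+\xi(N+1-i)$, with $\xi>0$ small enough that the ratio stays below $\alpha'$. After $R_1,\dots,R_{i-1}$ are covered, no region has uncovered weight above $(1+\xi(N+1-i))g_i$. Equality holds only if its uncovered part equals $R_i$ up to points of weight zero. By induction, every greedy run for the new density has the same coverage.

Choose $c$ smaller than the gap between this ratio and $\alpha'$, and smaller than every positive difference between two values $\rho(A)/|V|$. Suppose $F(X;u-l,S)<c$. Each choice in $X$ is then within $c|V|$ of the best gain for $\rho$, so it attains the best gain. Thus $X$ is a greedy run for $\rho$.

For the corollary, sum (a) over the rounds and use (1). On the instance from (b), the density lies in the RKHS because $V$ is finite. By (1), all but $\mathcal R_T/c=o(T)$ rounds contribute at least $cF(X_\star;\rho,V)$ to the $\alpha'$-regret. Each other round contributes at least $-F(X_\star;\rho,V)$. ∎

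## C Proof of Theorem 1: the guarantees

We rescale so that the sensing radius is $1$. Let $B$ be the unit ball and $|\cdot|$ the volume. By Lemma 3, it suffices to bound the overlap constant.

**Lemma 4.** *Let $\mu$ be a finitely supported measure on $\mathbb R^d$ of mass $W$. Suppose that every ball of radius $\sigma$ has mass at most $\lambda$. Let $(A_i)$ and $(A_j')$ partition the support into at most $N$ parts, each contained in a unit ball. Then*
$$\sum_{i,j}\mu(A_i\cap A_j')^2\ge\frac{W^3}{5d\,(1+\sigma^{-2})^d\,\lambda N^2}.$$

*Proof.* Draw $v$ from $\mu/W$, and let $U,U'$ be the indices of its two parts. Let $Y=v+Z$, where $Z$ is independent and uniform on $\sigma B$. Since $I(U;U'\mid Y)\ge0$,
$$I(U;U')\ge I(U;Y)+I(U';Y)-I(U,U';Y)=h(Y)+h(Y|U,U')-h(Y|U)-h(Y|U').$$
We bound the four differential entropies.

- The density of $Y$ is at most $\lambda/(W|\sigma B|)$, so $h(Y)\ge\ln(W|\sigma B|/\lambda)$.
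- We have $h(Y|U,U')\ge h(Y|v)=\ln|\sigma B|$.
- Given $U$, the second moment of $Y$ about the centre of the corresponding unit ball is at most $1+\sigma^2$. The Gaussian maximizes entropy, so $h(Y|U)\le\frac d2\ln(2\pi e(1+\sigma^2)/d)$. The same holds for $U'$.

Stirling's formula gives $(2\pi e/d)^{d}\le\pi d\,e^{1/(3d)}|B|^2\le5d|B|^2$. Therefore
$$I(U;U')\ge\ln\frac{W}{5d(1+\sigma^{-2})^d\lambda}.$$
Now $H(U,U')\le2\ln N-I(U;U')$. By Jensen's inequality, $\sum_{i,j}(\mu(A_i\cap A'_j)/W)^2\ge e^{-H(U,U')}$. ∎

**Unconstrained case.** Project any point of $\mathbb R^d$ onto the convex hull of $V$ and round it to $V$. Projection does not increase distances to $V$, and rounding moves the point by at most $\sqrt d/(2r)\le1/(2d)$. So every ball of radius $\sigma=1-1/(2d)$ meets $V$ inside a region, and we may take $\lambda=\ell$. Since $\sigma^d\ge1/2$, we obtain $\kappa=20d\,2^d$.

**Arbitrary feasible set.** Let $2\sigma^2=1-1/(2d)$, and consider a ball of radius $\sigma$ with mass $m>0$. Two independent points drawn from $\mu$ in this ball have $\mathbb E|v-v'|^2\le2\sigma^2$. By Markov's inequality, they are within distance $1$ with probability at least $1/(2d)$. Hence the region of some point in the support, which is feasible, has mass at least $m/(2d)$. We may take $\lambda=2d\ell$, and obtain $\kappa=20d^2\,3^d$. ∎

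## D Proof of Theorem 1: the example

The proof has four steps. We choose a torus (Lemma 5), draw centres on it (Lemma 6), define weights for which no ball is too heavy, and extract a finite instance.

By enlarging $C$, we may assume that $n=d-1$ is large. Here $B$ is the unit ball of $\mathbb R^n$. Fix $K=2^{102}$ and a sufficiently small absolute constant $\epsilon>0$. Set
$$L=\lfloor\epsilon2^n/n^2\rfloor,\qquad k=nL,\qquad\eta=3kK2^{-n}\le3\epsilon K/n .$$

### D.1 The torus

**Lemma 5.** *There is a lattice $\Gamma$ of covolume $|2B|/K$ with no nonzero vector of length at most $1.9$, such that at least a $1-2/K$ fraction of $\mathbb R^n/\Gamma$ is within distance $2$ of the origin.*

*Proof.* Apply the Minkowski–Hlawka theorem to
$$\varphi(\gamma)=\frac{|2B\cap(2B+\gamma)|}{|2B|}+(K+1)\mathbf 1[\gamma\in1.9B].$$
Its integral divided by the covolume is $K+(K+1)K\,0.95^n$. So some lattice has $\sum_{\gamma\ne0}\varphi(\gamma)<K+1$, which excludes short vectors.

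Let $\nu$ count the lifts in $2B$ of a uniform point of the torus. Then $\mathbb E\nu=K$ and $\mathbb E\nu^2\le K(K+2)$. By Cauchy–Schwarz, $\Pr[\nu>0]\ge K/(K+2)$. ∎

We write $\operatorname{dist}$ for distance on the torus. A ball of radius $s$ fills at most a $K(s/2)^n$ fraction of it.

### D.2 The centres

Draw $3k$ independent uniform *centres* on the torus: $2k$ *rows* and $k$ *columns*. Split them into groups of size $n$, so there are $2L$ row groups and $L$ column groups.

For a row $x$ and a column $y$, let $\Delta$ be the shortest vector representing $x-y$. Their *midpoint* is $y+\Delta/2$. If $|\Delta|\le2$ and $z$ is within distance $1$ of the midpoint, the parallelogram law gives
$$\operatorname{dist}(x,z)^2+\operatorname{dist}(y,z)^2\le4. \tag{4}$$
Call the pair *good* if $|\Delta|\le2$ and no third centre $z$ satisfies (4). Otherwise call it *bad*.

Define $f(s)=s$ for $s<1/8$ and $f(s)=\max(s,1.001)$ for $s\ge1/8$. If $s^2+s'^2\le4$, then $f(s)f(s')\le2$, since $1.001\sqrt{4-1/64}<2$.

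**Lemma 6.** *With probability tending to one, the following hold.*

*(P1) The centres are pairwise more than $1/4$ apart.*

*(P2) For every point $z$ and $s\in[1/8,3]$, at most $45\eta f(s)^n$ centres are within distance $s$ of $z$.*

*(P3) Every centre forms bad pairs with at most $n/10$ members of each group of the opposite type.*

*(P4) For every row and every $a\in\mathbb R^n$, at most $0.6k$ columns have $\langle\Delta,a\rangle>0$. For every column and every $a$, at most $0.6k$ of the last $k$ rows do.*

*Proof.* (P1) fails with probability at most $(3k)^2K8^{-n}\to0$.

For (P2), take a $1/n$-net of size at most $(4n)^n$, and the radii $s\le4$ of the form $1.001+m/n$ with $m\in\{0,1,\dots\}$. Each such ball contains a binomial number of centres with mean at most $\eta s^n$. By the Chernoff bound, this number exceeds $6\eta s^n$ with probability at most $2^{-6\eta s^n}$. Since $\eta\,1.001^n$ is exponentially large, a union bound applies. Every ball in (P2) lies in one of these balls with radius at most $f(s)+2/n$, and $6e^2<45$.

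We record a consequence of (P2). For a point $z$, write $s_x=\operatorname{dist}(z,x)$. Split $[1/8,2]$ into at most $2n$ intervals $[s,s+1/n)$. Using $f(s+1/n)^n\le ef(s)^n$ and $f(s)f(\sqrt{4-s^2})\le2$, we get
$$\sum_{\text{centres }x:\ 1/8\le s_x\le2}f\big(\sqrt{4-s_x^2}\big)^n\le2n\cdot45e\,\eta\,2^n\le250\,n\eta\,2^n. \tag{5}$$

For (P3), fix a centre $z$ and an opposite group $a_1,\dots,a_n$. Reveal all centres outside the group, and then reveal $a_1,\dots,a_n$ in order. Say that $a_i$ *fails* if $\operatorname{dist}(a_i,z)>2$, or if an already revealed third centre makes the pair $(a_i,z)$ bad. Suppose the centres revealed so far satisfy (P1) and (P2). By Lemma 5 and (5), $a_i$ fails with conditional probability at most
$$2/K+K2^{-n}\cdot250\,n\eta\,2^n\le2^{-100}.$$
Both properties pass to subsets of the centres. So the probability that they hold and at least $n/20$ members fail is at most $2^n\cdot2^{-5n}$. Every bad pair fails in this order or in the reverse order. A union bound over the $O(4^n)$ choices of centre and group proves (P3).

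For (P4), fix one centre. The $k$ relevant vectors $\Delta$ are i.i.d. and symmetric, so the Vapnik–Chervonenkis bound applies. ∎

Fix centres with these properties. By (P2) and (5), for every point $z$,
$$\#\{\text{pairs satisfying (4) with }s_x,s_y\ge1/8\}\le45\eta\cdot250\,n\eta\,2^n\le k/240, \tag{6}$$
because the middle expression is $O(\epsilon K^2k)$.

### D.3 The weights

For each row group and column group, there is a doubly stochastic $n\times n$ matrix $(m_{xy})$ supported on good pairs, with entries at most $3/(2n)$. By the max-flow min-cut theorem, it suffices that any $a$ rows and $b$ columns with $a+b>n$ span at least $\frac{2n}3(a+b-n)$ good pairs. By symmetry, assume $b>n/2$. Then (P3) gives at least $a(b-n/10)\ge\frac23ab\ge\frac{2n}3(a+b-n)$ good pairs.

Let $\theta=1-1/L$, and give row group $c$ the level $\ell_c=\theta^{\min(c-1,L)}$. A pair whose row is in group $c$ gets weight $\ell_cm_{xy}/L\le1.5\,\ell_c/k$. Each row in group $c$ has total weight $\ell_c$. For $c\le L+1$, each column receives from the groups $c,\dots,2L$ the total weight $\sum_{c'\ge c}\ell_{c'}/L=\ell_c$.

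For every good pair and every lift $p\in\mathbb R^n$ of its midpoint, put half of the pair's weight at each of the points
$$\big(p,\ \pm\sqrt{1-|\Delta|^2/4}\big)\in\mathbb R^{d}.$$
Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$. These points are at distance exactly $1$ from the lifted centres $p\pm\Delta/2$, which we call their *owners*.

Since $\Delta$ is shortest, $|\langle\Delta,\gamma\rangle|\le|\gamma|^2/2$ for all $\gamma\in\Gamma$. Therefore
$$|\gamma\pm\Delta/2|\ge\tfrac34|\gamma|>1.4\qquad\text{for }\gamma\in\Gamma\setminus\{0\}. \tag{7}$$
By (7) and goodness, the unit ball about a lifted centre contains exactly the points that it owns.

**Claim.** *For $c\le L+1$, every unit ball contains weight at most $\ell_c$ from the row groups $c,\dots,2L$.*

*Proof.* Let the ball have centre $(z,s)$. First consider pairs whose row and column are both at torus distance at least $1/8$ from $z$. By (4) and (6), at most $k/240$ of them contribute. Each contributes at most two lifts, since three points at mutual distance above $1.9$ do not fit in a unit ball. Their total weight is at most $2\cdot(k/240)\cdot1.5\,\ell_c/k=\ell_c/80$.

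By (P1), all other contributing pairs share one centre, which has a lift $a$ with $|a-z|<1/8$. By (7), their points in the ball are owned by $a$. If $(z,s)=(a,0)$, the ball contains only points owned by $a$, and the claim holds.

Otherwise, write the points owned by $a$ as $(a+u,\pm h)$, where $|u|^2+h^2=1$. Such a point is in the ball only if
$$2\langle u,z-a\rangle\pm2hs\ge|z-a|^2+s^2>0 .$$
So a pair with $\langle u,z-a\rangle\le0$ loses at least half of its weight. By (P4) and the bound on the weights, such pairs carry at least a $1-0.6\cdot1.5=0.1$ fraction of the weight of a row. They also carry at least a $0.1$ fraction of the weight $\theta^L\ge1/4$ that a column receives from the last $k$ rows.

A row therefore retains at most $0.95\,\ell_c$, and a column retains at most $\ell_c-1/80$. In both cases, the ball contains total weight at most $\ell_c$. ∎

### D.4 The finite instance

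Let $Q$ be a fundamental parallelepiped of $\Gamma$ dilated by an integer $M$. Keep the points whose row owner is in $Q$, and set $N=kM^n$.

Take the unit balls about the lifted rows in $Q$ from groups $1,\dots,L$, in this order. There are $N$ of them, and a ball of group $c$ gains exactly $\ell_c$. By the claim, this is a greedy run among all unit balls. It covers weight $nM^n\sum_{c\le L}\theta^{c-1}=N(1-\theta^L)$.

The $N$ lifted columns in $Q$ own disjoint sets of points. All but $O(M^{n-1})$ of these sets have weight $1$. As $M\to\infty$, the ratio is thus at most $1-\theta^L+o(1)$, and
$$1-\theta^L\le1-\frac1e+\frac1{eL}\le 1-\frac1e+Cd^2\,2^{-d}.$$

It remains to move the instance to a grid. The point set is finite. So for small $\xi>0$, every subset that fits in a ball of radius $1+2\xi$ also fits in a unit ball. Round the points to a sufficiently fine grid, and use grid-centred balls of radius $1+\xi$. Exactly the same subsets then fit in a region. The greedy gains and the optimum are unchanged, which completes the proof of Theorem 1. ∎

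## E Proof of Theorem 2

The upper bounds in all three parts follow from Section 4.1.

**Parts (a) and (b).** We use the rotated coordinates of Section 4.1. The regions that meet $G_i$ lie in a concentric square of side $6r$. Nine squares of side $2r$ with centres at grid locations cover this square. A centre outside the rectangle $V$ can be replaced by its projection onto $V$. Each of the nine regions has uncovered weight at most $g_i$, so Lemma 2 applies with $k=9$.

Disjoint sensing regions have centres more than $2r$ apart. Those that meet $G_i$ have centres in a square of side $4r$, so there are at most four of them. Lemma 2 then applies with $k=4$, for any $S$.

**Part (c).** We first count overlaps using planarity, and then charge them to a potential.

For $v\in R_i$, let $m(v)$ be the number of later greedy regions that contain $v$. Let $n(v)$ be the number of benchmark regions that contain $v$. Define $E_{ij}=\{v\in R_i\cap O_j:n(v)=1\}$. When this set is nonempty, let $m_{ij}=\min_{v\in E_{ij}}m(v)$.

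**Lemma 7.** $\sum_{(i,j):\,E_{ij}\ne\emptyset}(9/25)^{m_{ij}}\le41N/8$.

*Proof.* Take any subfamily of the $2N$ regions. Join two members if some point lies in both and in no other member. We show that this graph is planar.

Attach a new leaf to the centre of each member, and view the members as balls of radius $r+1$ about these distinct leaves. Assign every vertex to its nearest leaf, breaking ties by a fixed order. The resulting cells are connected. Suppose $v$ lies only in the balls about the leaves $a$ and $b$. If a vertex on a shortest path from $v$ to $a$ or $b$ is assigned to $c$, then $v$ is within distance $r+1$ of $c$. Hence $c\in\{a,b\}$, and the cells of $a$ and $b$ are adjacent. Our graph is thus a minor of a planar graph.

Now keep all benchmark regions, and keep each greedy region independently with probability $16/25$. A pair $(i,j)$ with $E_{ij}\neq\emptyset$ is an edge with probability at least $\frac{16}{25}(9/25)^{m_{ij}}$. A bipartite planar graph has at most twice as many edges as vertices. The expected number of vertices is $41N/25$. ∎

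Set $\alpha=0.645$, $p=21/20$ and $g_*=(1-\alpha)^{-1/p}$. For $g\ge1$, define
$$\pi(g)=\min(1-g^{-p},\alpha),\qquad\psi(g)=\tfrac1{20}\,g^{-p}\,\mathbf 1[g\le g_*].$$
Let $\phi=0$ on $[0,1]$, and for $y>1$ let
$$\phi(y)=\min\Big(1-\tfrac78y^{-p},\ \tfrac12(\alpha+\pi(y))\Big).$$
Then $\phi$ is nondecreasing, $\phi\le\alpha$, and $\psi$ is nonincreasing. We need three estimates.

*Points in several benchmark regions.* For $n\ge2$, the bounds $2\phi\le\alpha+\pi$ and $\phi\le\alpha$ give
$$n\,\phi(g)\le\pi(g)+\alpha(n-1). \tag{8}$$

*Points in one benchmark region.* For $0\le w\le g$ and every integer $m\ge0$,
$$\int_{g-w}^g\phi\le(\pi(g)+m\psi(g))\,w+\tfrac5{588}\,(9/25)^m. \tag{9}$$
This is immediate for $g>g_*$. Otherwise, convexity gives $y^{-p}\ge g^{-p}(1+p(g-y)/g)$. So for $1<y\le g$,
$$\phi(y)-\pi(g)-m\psi(g)\le g^{-p}\Big[\tfrac18\big(1-\tfrac25m\big)-\tfrac{7p}8\cdot\tfrac{g-y}g\Big].$$
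For $y\le1$, the left side is nonpositive. The positive part of the right side integrates to at most $\frac5{588}(1-\frac25m)_+^2$, and $(1-\frac25m)_+\le(3/5)^m$.

*Overlaps between greedy regions.* Before step $i<i'$, the uncovered weight of $G_{i'}$ is at most $g_i$. Before step $i'$, it equals $g_{i'}$. Since $\psi$ is nonincreasing, $\sum_{i<i'}\psi(g_i)\rho(G_{i'}\cap R_i)\le\int_{g_{i'}}^\infty\psi$. Summing over $i'$ gives
$$\sum_i\psi(g_i)\sum_{v\in R_i}m(v)\rho(v)\le\sum_i\int_{g_i}^\infty\psi. \tag{10}$$

Now apply Lemma 1 to each full region $O_j$. In each integral, bound the top part, of length $\rho(E_{ij})$, by (9) with $m=m_{ij}$. Bound the remaining part by its length times $\phi(g_i)$, and use (8). Let $\Omega=\sum_v(n(v)-1)_+\rho(v)$. With (10) and Lemma 7, we obtain
$$\sum_j\Phi(\rho(O_j))\le\alpha\Omega+\sum_i\Big(g_i\pi(g_i)+\int_{g_i}^\infty\psi\Big)+\frac{205}{4704}N .$$

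Let $A=(1-\alpha)^{1/21}=g_*^{-1/20}$ and $J=\int_0^\infty(\alpha-\phi)$. Direct integration gives $g\pi(g)+\int_g^\infty\psi\le g-A$ for all $g\ge1$. Also $\Phi(b)\ge\alpha b-J$ and $\sum_j\rho(O_j)=\mathrm{OPT}+\Omega$. Hence
$$\alpha\,\mathrm{OPT}\le\mathrm{ALG}+N\Big(J-A+\frac{205}{4704}\Big).$$

The two branches of $\phi$ cross at the point $y$ with $y^{-p}=\frac43(1-\alpha)$. With $A'=(\frac43(1-\alpha))^{1/21}$, integration gives
$$J=18.5-7.875A'-10.5A .$$
Since $A>0.9518$ and $A'>0.965$, we have $J<0.907$ and $A-205/4704>0.908$. The bracket is therefore negative, and $\mathrm{ALG}\ge0.645\,\mathrm{OPT}$. ∎
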